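# Write-Only Zeroth-Order Optimization in Fresh Low-Rank Subspaces Cannot Accelerate with Sublinear State

Claude

*Autonomous unpublished manuscript*

**Abstract.** SubZero fine-tunes a model at nearly the memory cost of inference. It writes updates $UZV^\top$ into the weights and periodically redraws the rank-$r$ frames $U,V$. We ask whether a better optimizer inside these subspaces can improve its rate. For a square layer with $d$ weights, we construct a rank-deficient least-squares loss, with nonzero curvatures $1$ and $1/\kappa$, on which no optimizer with small state can. The optimizer may use any rule and any step size. It receives fresh frames, cannot read the weights, and observes the loss with small Gaussian noise. Suppose it keeps at most $d/\mathrm{poly}(\kappa,r,1/\epsilon)$ bits between refreshes, and $d$ is polynomially large in these parameters and in the number of bits of precision. If it uses $k\le r^2$ update directions per refresh, it needs $\Omega(\kappa(d/k)\log(1/\epsilon))$ refreshes to reduce the loss by a factor $\epsilon^2$. A stateless method matches this bound, while $\tilde O(d)$ bits of state allow $\tilde O(\sqrt\kappa\,d/k)$ refreshes with the same updates.

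## 1 Introduction

Zeroth-order (ZO) fine-tuning replaces backpropagation with forward passes. MeZO [1] perturbs and updates the weights in place, so it needs no second model-sized buffer. SubZero [2] keeps this property and confines the perturbations to a low-rank random subspace that is redrawn every $F$ steps.

The guarantee stated for SubZero is that of gradient descent, slowed by the dimension $d$. Its authors also try momentum transported between subspaces, and they leave open how other optimizers would affect convergence speed. Lazy refreshing makes this question substantial, because Adam or even Newton's method is cheap on an $r\times r$ core.

Existing lower bounds do not answer it. On quadratics with condition number $\kappa$, unrestricted ZO methods need only $\tilde O(d\sqrt\kappa)$ evaluations [5]. With full gradients, step sizes alone accelerate on quadratics [9]. A bound of order $\kappa d$ must therefore use both the random subspaces and the lack of state.

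**Contributions.** We determine the best rate for this design on one square layer, when the width is a large polynomial in the other parameters.

First, we prove a lower bound of $\Omega(\kappa(d/k)\log(1/\epsilon))$ refreshes. It holds for every write-only optimizer with fresh frames, slightly noisy observations, and at most $d/\mathrm{poly}(\kappa,r,1/\epsilon)$ bits of state. The optimizer sees the frames and the whole restricted loss. We do not assume linear updates, descent, or bounded iterates.

Second, we show that the bound is tight and that memory causes it. In the same model, a stateless optimizer attains it, and an optimizer with $\tilde O(d)$ bits accelerates.

Finally, the proof identifies the obstacle. Updates along fresh subspaces leave noise in the weights that a small state cannot describe. Noise in the steep directions then hides the error in the flat directions.

## 2 Related Work

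**Subspace Fine-Tuning.** LOZO [3] keeps low-rank momentum, and SubZero+ [4] runs Adam on the core. Nesterov and Spokoiny [5] and Omiya et al. [6] accelerate random search and subspace descent using full-size auxiliary vectors. The latter also find an obstruction to one proof template, and they note that it is not an impossibility result.

**Zeroth-Order Lower Bounds.** The closest bound we know for convex losses is $\Omega(d\sqrt\kappa)$, for deterministic methods with bounded queries in high dimension [7]. Xia and Yuan [8] show that the standard stationarity rate is optimal for smooth nonconvex losses. Both results allow unlimited memory. Ours concerns a narrower class of algorithms and gives the unaccelerated rate on convex quadratics.

**Memory Lower Bounds.** Known memory–query trade-offs treat nonsmooth optimization [10, 11] and streaming regression [12], with the iterate counted as memory. We separate the weights from the state. Our small observation noise follows [12], and our hidden null space is related to the construction in [10].

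**Proof Techniques.** Lemma 3 adapts the pinning idea of Montanari [13] and Raghavendra and Tan [14]. Lemma 4 uses a two-copy Gaussian computation of the kind found in Hall and Li [15] and Reeves [16].

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the spectral norm, and $s_i(\cdot)$ for the $i$-th largest singular value. Mutual information $I(\cdot\,;\cdot)$ is in nats. A *frame* is an $n\times r$ matrix with orthonormal columns. The letters $c,C$ denote positive absolute constants that may change between occurrences. Normalizing the zero matrix gives zero.

**SubZero.** Consider one layer $W\in\mathbb R^{n\times n}$, so that $d=n^2$. SubZero draws uniformly random frames $U,V$ and takes $F$ steps
$$W\leftarrow W-\eta\,\frac{f(W+\delta UZV^\top)-f(W-\delta UZV^\top)}{2\delta}\,UZV^\top,$$
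each with a new Gaussian core $Z\in\mathbb R^{r\times r}$. We call such a block of steps a *refresh*.

## 4 Methodology

### 4.1 Write-Only Subspace Optimizers

Fix $1\le k\le r^2$, a state size $M$, and a precision $b\ge1$. Starting from $W_0=0$, refresh $j$ proceeds as follows.

1. The optimizer holds a state $\sigma_j\in\{0,1\}^M$ and selects a $k$-dimensional space $\mathcal Z_j\subseteq\mathbb R^{r\times r}$.
2. Independent uniform frames $U_j,V_j$ are drawn and shown to it.
3. It receives the value, gradient and Hessian of $Z\mapsto f(W_j+U_jZV_j^\top)$ at $Z=0$. Each entry has independent $\mathcal N(0,\nu^2)$ noise, where $\nu=2^{-b}$.
4. It chooses $Z_j\in\mathcal Z_j$ and $\sigma_{j+1}$. The weights become $W_{j+1}=W_j+S_j$, where $S_j=U_jZ_jV_j^\top$.

Each choice is an arbitrary measurable function of $j$, the state, the current observations, and a free random string. The string is independent of the loss, frames and noise. Computation and memory within a refresh are unlimited. Our lower bound even lets $\sigma_j$ be any $M$-bit function of the loss and the entire past.

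On quadratics, step 3 can simulate noisy forward passes. Suppose a method makes at most $m$ passes per refresh, at cores of norm at most $m$, with Gaussian noise of level $\nu_0$. Each loss value is a linear functional of the observed coefficients, of norm at most $3m^2$. One Gaussian observation at level $\nu$ can be split into $m$ independent ones at level $\nu\sqrt m$. Hence $b=\lceil\log_2(3m^{5/2}/\nu_0)\rceil$ suffices.

With such passes, SubZero under any learning-rate rule has $k=\min\{F,r^2\}$, because its move lies in the span of its $F$ cores. Adam or Newton's method on the core has $k=r^2$. So does transported momentum, which stores $O(nr)$ finite-precision numbers.

### 4.2 The Hard Loss

Let $12$ divide $n$ and put $\mu=1/\kappa$. Split $\mathbb R^n$ uniformly at random into three orthogonal spaces of dimension $n/3$, with projectors $\Pi_1,\Pi_\mu,\Pi_0$. Draw $W^*$ uniformly from the unit sphere of $\{W:W=W\Pi_\mu\}$, and set
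$$A=\Pi_1+\mu\Pi_\mu,\qquad f(W)=\tfrac12\operatorname{tr}\big((W-W^*)A(W-W^*)^\top\big).\tag{1}$$
This is the population loss of a linear layer with input covariance $A$. Define the *error* $X=(W-W^*)(I-\Pi_0)$. The gradient is $G=XA$, and
$$f(W)\ge\|X\|^2f(0),\qquad \|\nabla f(W)\|\ge\|X\|\,\|\nabla f(0)\|.$$

The proof follows the correlation of $X$ with a test matrix, made of the initial error and the noise that the optimizer has written into the flat space. A small state cannot predict this matrix. The optimizer can therefore act on it only through the gradient, where it is attenuated by $\mu$. Longer steps raise the noise in the steep space, which we track with a log-determinant.

## 5 Theoretical Analysis

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\kappa\ge C_0$, $0<\epsilon\le c_0$ and $12\mid n$, and suppose*
$$n\ge(\kappa rb/\epsilon)^{C_0},\qquad M\le \frac{d}{(\kappa r/\epsilon)^{C_0}},\qquad K\le c_0\,\kappa\,\frac dk\log\frac1\epsilon .$$
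*Run any optimizer of Section 4.1 on the random loss (1). With probability at least $1-\epsilon$, every point $W=W_j+U_jZV_j^\top$ with $j<K$ and $Z\in\mathcal Z_j$ satisfies*
$$f(W)>\epsilon^2f(0)\qquad\text{and}\qquad\|\nabla f(W)\|>\epsilon\|\nabla f(0)\|.$$

The proof is in Appendix 7.3. By averaging, each optimizer fails with this probability on some fixed loss.

To compare with Theorem 3 of [2], fix $\epsilon=c_0$. The loss has smoothness $L_1=1$ and initial gap $\Delta=\mu/2$. Reaching squared gradient norm $\epsilon'=c_0^2\mu^2$ then takes
$$\Omega\!\left(\frac Fk\cdot\frac{d\,L_1\Delta}{\epsilon'}\right)$$
steps. For $k=\min\{F,r^2\}$, the order $d/\epsilon'$ is thus necessary in our model already on convex quadratics. Refresh intervals above $r^2$ cost a further factor $F/r^2$, whatever the inner optimizer.

**Theorem 2.** *Let $f$ be a convex quadratic with minimum $0$, with $f(0)=\mu/2$, and with nonzero Hessian eigenvalues in $[\mu,1]$. Let $\epsilon\le c_0$ and $b\ge C\log(n\kappa/\epsilon)$. An optimizer of Section 4.1 reaches $f(W_K)\le\epsilon^2f(0)$ with probability at least $0.9$ using either*

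*a) $M=0$ and $K=O(\kappa(d/k)\log(1/\epsilon))$, or*

*b) $M=O(d\log(n\kappa/\epsilon))$ and $K=O(\sqrt\kappa\,(d/k)\log(1/\epsilon)\log(\kappa/\epsilon))$.*

Appendix 7.4 gives the proof. Part (a) is the standard analysis of subspace descent [17], and part (b) simulates Nesterov's method.

Now fix $r,k,\kappa,\epsilon$ as in Theorem 1, and let $n\to\infty$ with $b=\lceil C\log(n\kappa/\epsilon)\rceil$. For every state size $M=o(d)$, the optimal number of refreshes on this class is $\Theta(\kappa(d/k)\log(1/\epsilon))$, with absolute constants. Sublinear state gains at most a constant factor over no state.

## 6 Conclusion

In high dimension and with slightly noisy observations, no write-only optimizer with sublinear state accelerates in SubZero's fresh subspaces. Nearly linear state restores acceleration up to a logarithm.

**Limitation.** The exponent $C_0$ is large, so the theorem gives no numerical prediction at present layer widths. We treat one square layer and a full-batch loss with a null space. We do not determine the best dependence of the memory threshold on $\kappa$. The model excludes methods that read the weights, choose their frames, or update along earlier frames.

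## References

[1] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[2] Z. Yu, P. Zhou, S. Wang, J. Li, M. Tian, H. Huang. Zeroth-order fine-tuning of LLMs in random subspaces. arXiv:2410.08989.

[3] Y. Chen et al. Enhancing zeroth-order fine-tuning for language models with low-rank structures. ICLR, 2025.

[4] Z. Yu et al. SubZero+: Memory-efficient adaptive zeroth-order LLM fine-tuning in random subspaces. arXiv:2608.15665.

[5] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.

[6] G. Omiya, P.-L. Poirion, A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740.

[7] W. Wu et al. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728.

[8] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

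[9] D. Young. On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Physics, 1953.

[10] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[11] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.

[12] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[13] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[14] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[15] P. Hall, K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. Ann. Statist., 1993.

[16] G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

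[17] D. Kozak, S. Becker, A. Doostan, L. Tenorio. Stochastic subspace descent. arXiv:1904.01145.

[18] R. Vershynin. *High-Dimensional Probability*. 2018.

[19] S. Janson. *Gaussian Hilbert Spaces*. 1997.

[20] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. 2019.

[21] Y. Nesterov. *Introductory Lectures on Convex Optimization*. 2004.

## 7 Appendix

Put
$$\rho=k/d,\qquad H=\kappa/\epsilon,\qquad L=H^{20},\qquad\vartheta=c_0\kappa\log(1/\epsilon).$$
Write $\mathcal P$ for the orthogonal projector onto the current move space $\{UZV^\top:Z\in\mathcal Z\}$.

Sections 7.1–7.3 assume the hypotheses of Theorem 1 and condition on the optimizer's random string. We choose $c_0$ first and $C_0$ last. Then $K\rho\le\vartheta$ and $\log L\le\vartheta\le H$.

Call a quantity *negligible* if it is at most $(Hr)^C(M/d)^c+(Hrb)^Cn^{-c}$. This property survives sums, fixed positive powers, and multiplication by fixed powers of $Hr$. For large $C_0$, each of the finitely many negligible bounds below is at most $L^{-2}$. A nonnegative variable with negligible mean therefore exceeds $1/L$ with probability at most $1/L$.

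We use four standard facts; see [18–20] for the first three.

- **(F1)** For a projector $\Pi$ of rank $\alpha n$ and a uniform frame $U$, we have $\|U^\top\Pi U-\alpha I\|_{\rm op}\le n^{-1/4}$ except with probability $2\cdot9^re^{-c\sqrt n}$.
- **(F2)** The least singular value of an $n\times r$ standard Gaussian matrix has mean at least $\sqrt n-\sqrt r$. It falls $t$ below this value with probability at most $e^{-t^2/2}$. Also, a Gaussian polynomial of degree at most two has $L^p$ norm at most $p-1$ times its $L^2$ norm, for $p\ge2$.
- **(F3)** A $1$-Lipschitz function on $SO(n)$ deviates from its mean by $t$ with probability at most $2e^{-cnt^2}$.
- **(F4)** (Donsker–Varadhan.) If $y'$ is an independent copy of $y$, then $\mathbb Eg(x,y)\le I(x;y)+\log\mathbb Ee^{g(x,y')}$. In particular, an event of probability at most $e^{-t}$ for $(x,y')$ has probability at most $(I(x;y)+1)/t$ for $(x,y)$.

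### 7.1 Bounds That Hold for Every Move

**Lemma 1.** *a) For a fixed matrix $\Theta$ and $p\ge2$,*
$$\mathbb E\|\mathcal P\Theta\|^2=\rho\|\Theta\|^2,\qquad(\mathbb E\|\mathcal P\Theta\|^p)^{1/p}\le Cp\sqrt\rho\,\|\Theta\|.$$
*b) Suppose $\|\Theta_j\|\le1$ and $\Theta_j$ is determined before the frames of refresh $j$. Except with probability $C/L$,*
$$\sum_{j<K}\|\mathcal P_j\Theta_j\|^2\le2\vartheta,\qquad\sum_{j<K}\|\mathcal P_j\Theta_j\|^4\le L\vartheta\rho.$$

*Proof.* The entries of a uniform frame are uncorrelated with variance $1/n$. Thus $\mathbb E\langle\Theta,UZV^\top\rangle^2=\|\Theta\|^2/d$ for unit $Z$.

Write $U=\tilde U(\tilde U^\top\tilde U)^{-1/2}$ with $\tilde U$ standard Gaussian, and likewise $V$. Then $\mathbb E[\tilde U\mid U]=\gamma U$ with $\gamma\ge\sqrt n/2$. By Jensen's inequality and (F2), $\langle\Theta,UZV^\top\rangle$ has $L^p$ norm at most $4p\|\Theta\|/n$. Summing squares over an orthonormal basis of $\mathcal Z$, with the triangle inequality in $L^{p/2}$, gives (a).

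The first sum in (b) has conditional means totalling at most $\vartheta$ and martingale variance at most $CK\rho^2$. The second has mean at most $C\vartheta\rho$. Apply Chebyshev's and Markov's inequalities. ∎

Let the columns of $O$ be an orthonormal basis of the range of $\Pi_1$. Define
$$Y=XO,\qquad\Sigma=Y^\top Y+\frac{I}{nL^2},\qquad\Phi=\frac1n\log\det\Sigma,\qquad\beta^2=L^{-2}+n\,s_{n/6}(Y)^2.$$
The quantity $\beta$ measures the steep error while ignoring its largest singular values.

**Lemma 2.** *Fix the past. There is a function $\Upsilon\ge0$ of the frames with $\mathbb E\Upsilon\le\rho$ and $\mathbb E\Upsilon^2\le C\rho^2$ such that, except with probability $C9^re^{-c\sqrt n}$, every available move $S$ satisfies*
$$\|X_{\rm new}\|^2\ge\|X\|^2-16\|\mathcal PX\|^2+\tfrac1{16}\|S\|^2,\tag{2}$$
$$\Phi_{\rm new}-\Phi\ge\tfrac1{800}\min\{\|S\|^2/\beta^2,\,1/n\}-4\Upsilon,\tag{3}$$
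*and $\|S\Pi_\mu\|^2\ge\|S\|^2/8$.*

*Proof.* By (F1), $V^\top\Pi_\mu V\succeq I/8$, which gives the last claim. Hence $\|X_{\rm new}\|^2\ge\|X\|^2-2\|\mathcal PX\|\|S\|+\|S\|^2/8$, and (2) follows.

For (3), set
$$\Omega=V^\top O\Sigma^{-1}O^\top V,\qquad Q=\Sigma^{-1/2}O^\top V\Omega^{-1/2},$$
$$P=U^\top Y\Sigma^{-1/2},\qquad T=PQ,\qquad\hat Z=Z\Omega^{1/2}.$$
The columns of $Q$ are orthonormal and $\|Y\Sigma^{-1/2}\|_{\rm op}\le1$. Apply (F1) to three spaces: the image under $O$ of the $n/6$ lowest eigenvectors of $\Sigma$, the column space of $Y$, and, given $V$, the column space of $Y\Sigma^{-1/2}Q$. This yields
$$\Omega\succeq\frac{n}{8\beta^2}I,\qquad PP^\top\preceq\tfrac12I,\qquad\|T\|\le\tfrac1{50}.$$

Let $n\Upsilon$ be the squared norm of the projection of $T$ onto the $k$-dimensional space $\mathcal Z\Omega^{1/2}$. Given $V$, each coordinate of this projection is $\langle U,\Theta\rangle$ for some $\|\Theta\|\le1$. As in Lemma 1, its second and fourth moments are at most $1/n$ and $C/n^2$. This proves the moment bounds on $\Upsilon$.

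We have
$$\Sigma^{-1/2}\Sigma_{\rm new}\Sigma^{-1/2}=I+P^\top\hat ZQ^\top+Q\hat Z^\top P+Q\hat Z^\top\hat ZQ^\top.$$
Take the Schur complement of the identity block orthogonal to $Q$, and use $PP^\top\preceq I/2$. This gives
$$n(\Phi_{\rm new}-\Phi)\ge\log\det(I+J),\qquad J=T^\top\hat Z+\hat Z^\top T+\tfrac12\hat Z^\top\hat Z.$$

If $\|\hat Z\|\le1/4$, then $\|J\|\le\|\hat Z\|/4$, so
$$\log\det(I+J)\ge\operatorname{tr}J-\|J\|^2\ge\tfrac18\|\hat Z\|^2-4n\Upsilon.$$
Otherwise, use $J\succeq-4T^\top T+\frac14\hat Z^\top\hat Z$ to get
$$\log\det(I+J)\ge\log\det(I-4T^\top T)+\log\det(I+\tfrac14\hat Z^\top\hat Z)\ge-8\|T\|^2+\log\tfrac{65}{64}\ge\tfrac1{100}.$$
Since $\|\hat Z\|^2\ge n\|S\|^2/(8\beta^2)$, both cases imply (3). ∎

### 7.2 What One Refresh Reveals

In this subsection, $\omega$ is a random past. It determines the loss, an error $X$ with $\|X\|\le1$, a state $\sigma$ of $M+1$ bits, and a test matrix $B=B\Pi_\mu$ with $\|B\|\le1$. The move $S$ is chosen as in Section 4.1 and satisfies $\|S\|\le L\sqrt\rho$. We assume
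$$\nu\le\frac1{12L},\qquad\Lambda:=\log(n/\nu)\le C(b+H+\log n).$$

**Lemma 3.** *Before the frames are drawn, one can sample matrices $\hat G,\hat B$ in the unit ball, given $\omega$, with the following properties. Put*
$$\mathcal S=(\sigma,\hat G,\hat B),\quad D_1=G-\hat G,\quad D_2=B-\hat B,\quad\bar D_i=\frac{D_i}{\sqrt{\|D_i\|^2+\nu_i^2}},$$
*where $\nu_1=\nu$ and $\nu_2=1$.*

*a) $I(\omega;\mathcal S)\le I_0:=M+Cn^{3/2}\Lambda$.*

*b) Every random $\Theta$ in the unit ball satisfies $\mathbb E\langle\bar D_i,\Theta\rangle^2\le Cn^{-3/2}\big(I(\omega;\Theta\mid\mathcal S)+\Lambda\big)$.*

*c) $\mathbb E\|\hat B\|^2\le10\,\mathbb E|\langle B,\hat B\rangle|+5n^{-3/2}$.*

*Proof.* Let $\lambda=n^{-3/2}$. Among all conditional laws of $(\hat G,\hat B)$ given $\omega$, choose one within $\lambda$ of the infimum of
$$\sum_{i=1}^2\mathbb E\log(\|D_i\|^2+\nu_i^2)+\lambda I(\omega;\hat G,\hat B\mid\sigma).$$
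Comparison with $\hat G=\hat B=0$ gives (a).

For (b), round $\langle D_i,\Theta\rangle$ toward zero to a multiple $a$ of $\nu/n$. Add $a\Theta$ to the corresponding estimate and project onto the unit ball. This lowers $\|D_i\|^2$ by at least $a^2$. It therefore lowers the logarithm by at least $\frac12\langle\bar D_i,\Theta\rangle^2-n^{-2}$. By the chain rule, the mutual information rises by at most $I(\omega;\Theta\mid\mathcal S)+C\Lambda$. Near-optimality gives (b).

For (c), compare with $(\hat G,0)$, which carries no more information. The derivative of $\log(1+x)$ lies in $[1/5,1]$ on $[0,4]$. Hence $\mathbb E\big[\|\hat B\|^2/5-2|\langle B,\hat B\rangle|\big]\le\lambda$. ∎

If $\|D_1\|\ge\nu$, let $N$ be the component of $D_2$ orthogonal to $D_1$. Otherwise let $N=0$. In both cases $\|N\|\le2$. The next lemma shows that the optimizer cannot aim at $N$.

**Lemma 4.** *The quantity $\rho^{-1}\,\mathbb E\big|\mathbb E[\langle S,N\rangle\mid\omega,\mathcal S]\big|$ is negligible.*

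*Proof.* Let $\chi$ be the sign of the inner expectation. Round $\sqrt{\|D_1\|^2+\nu^2}$ up to a multiple $s$ of $\nu/n$, and put
$$A_1=D_1/s,\qquad\theta_1=\nu/s,\qquad A_2=N/3,\qquad\theta_2^2=1-\|A_2\|^2.$$
Then $\langle A_1,A_2\rangle=0$ and $\|A_i\|^2+\theta_i^2\in[1-2/n,1]$. Each $A_i$ is a combination of $\bar D_1,\bar D_2$ with bounded coefficients, so Lemma 3(b) applies to it.

Represent the frames by Gaussian matrices $\tilde U,\tilde V$ as in Lemma 1. With independent standard Gaussian matrices $\Xi_i$, define
$$T_i=\tilde U^\top A_i\tilde V+\theta_i\Xi_i,\qquad\mathcal O=(\tilde U,T_1,T_2).$$
Let $\mathcal C$ consist of $\mathcal S,s,\chi,\tilde V$ and the noisy value and Hessian. The restricted Hessian is $V^\top AV\otimes I_r$, which does not involve $U$. Hence $(\tilde U,\Xi_1,\Xi_2)$ is independent of $(\omega,\mathcal C)$. We show that, given $\mathcal C$, the array $\mathcal O$ is nearly standard Gaussian.

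*A second copy.* Draw $\omega'$ from the conditional law of $\omega$ given $(\mathcal C,\mathcal O)$, conditionally independently of $\omega$. Primes denote quantities computed from $(\omega',\mathcal S)$.

The frames are independent of $(\omega,\mathcal S)$, and $(s,\chi)$ has entropy at most $C\Lambda$. The remaining $O(r^4)$ observed numbers have bounded second moments. Given $\omega,\mathcal S$ and the frames, they are independent Gaussians with variance at least $\nu^2/9$. The Gaussian entropy bound and data processing give
$$I(\omega;\omega',\tilde V\mid\mathcal S)\le I(\omega;\mathcal C,\mathcal O\mid\mathcal S)\le Cr^4\Lambda.\tag{4}$$

*Overlaps.* Let $\Gamma$ be the Gram matrix of $[A_1\tilde V,A_2\tilde V,A_1'\tilde V,A_2'\tilde V]$ plus $\operatorname{diag}(\theta_1^2I,\theta_2^2I,\theta_1'^2I,\theta_2'^2I)$. Write $v_a$ for the columns of $\tilde V$.

Choose $x,y$ in a $1/4$-net of the sphere, of size at most $9^n$, with $x^\top A_iy\ge\|A_i\|_{\rm op}/2$. Lemma 3(b) with $\Theta=xy^\top$ gives $\mathbb E\|A_i\|_{\rm op}^2\le Cn^{-1/2}$. Given $(\omega,\mathcal S)$, the entry $v_a^\top A_i^\top A_lv_e$ has mean $\mathbf 1_{a=e}\langle A_i,A_l\rangle$ and variance at most $2\|A_i\|_{\rm op}^2$. The entries with two primes have the same law.

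A mixed entry equals $\langle A_i,\Theta_0\rangle$ with $\Theta_0=A_l'v_ev_a^\top$. Since $(A_l',\tilde V)$ has the law of $(A_l,\tilde V)$, we have $\mathbb E\|\Theta_0\|^2\le n+2$. Apply Lemma 3(b) and (4) to $\Theta_0/\|\Theta_0\|$. By Cauchy–Schwarz, the entry has mean absolute value at most $Cr^2\Lambda^{1/2}n^{-1/4}$.

Consequently the event $\mathcal G=\{\|\Gamma-I\|_{\rm op}\le\eta\}$, with $\eta=n^{-1/8}$, fails with negligible probability $p$.

*Gaussian approximation.* Let $\ell_\omega$ be the density of $\mathcal O$ given $(\omega,\mathcal C)$ with respect to the standard Gaussian law $\mathbb Q$. Let $\pi$ be the law of $\omega$ given $\mathcal C$, and put $\ell=\int\ell_\omega\,d\pi$. Given $\mathcal C$, the triple $(\omega,\omega',\mathcal O)$ has density $\ell_\omega\ell_{\omega'}/\ell$ with respect to $\pi\otimes\pi\otimes\mathbb Q$.

Let $g$ be the $\mathcal N(0,\Gamma)$ density and $\varphi$ the standard Gaussian density on $\mathbb R^{2r}$. Integrating out the $r$ columns of $\tilde U$ gives, on $\mathcal G$,
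$$\int\ell_\omega\ell_{\omega'}\,d\mathbb Q=\left(\int\frac{g(t,t)}{\varphi(t)}\,dt\right)^r\le(1-\eta)^{-4r^2}\le1+Cr^2\eta.$$
Here we used $g(t,t)\le(2\pi(1-\eta))^{-2r}e^{-\|t\|^2/(1+\eta)}$.

Thus $\mathbb E[\ell\mathbf 1_{\mathcal G}]\le1+Cr^2\eta$. Since $\mathbb E[1/\ell]=1$, it follows that $\mathbb E[\mathbf 1_{\mathcal G}(\ell-1)^2/\ell]\le Cr^2\eta+2p$. The total variation distance between the law of $(\mathcal C,\mathcal O)$ and $\mathrm{Law}(\mathcal C)\otimes\mathbb Q$ is therefore
$$\delta=\mathbb E(1-1/\ell)_+\le p+\sqrt{Cr^2\eta+2p},$$
which is negligible.

*The move.* Discard the event that $\tilde U$ or $\tilde V$ has a singular value below $\sqrt n/2$. By (F2), its contribution is exponentially small. On its complement, the noisy projected gradient can be generated from
$$\tilde U^\top\hat G\tilde V+sT_1=\tilde U^\top G\tilde V+\nu\Xi_1.$$
To do so, multiply by the two inverse square-root Gram matrices, which are contractions, and add independent Gaussian noise.

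Hence $\chi\langle S,N\rangle=\langle\psi,\tilde U^\top N\tilde V\rangle$, where $\|\psi\|\le4L\sqrt\rho/n$ and $\psi$ depends only on $(\mathcal C,\tilde U,T_1)$ and independent randomness. The expectation of this quantity is $3\,\mathbb E\langle\psi,T_2\rangle$, because $\Xi_2$ is centered and independent of $(\psi,\theta_2)$.

Under the product law, $\mathbb E\langle\psi,T_2\rangle=0$. Each entry of $T_2$ has second moment one under both laws. Cauchy–Schwarz now gives $\mathbb E[\chi\langle S,N\rangle]\le Cr^2L\sqrt{\rho\delta}/n$. Since $1/n\le\sqrt\rho$, the claim follows. ∎

**Lemma 5.** *Suppose $\mathbb E|\langle B,\Theta\rangle|$ is negligible for every $\Theta$ in the unit ball with $I(\omega;\Theta)\le I_0$. Then*
$$\|B-N\|\le\frac{17\,(\mu|\langle X,B\rangle|+1/L)}{\beta}+z,$$
*where $z\ge0$ is a function of $(\omega,\mathcal S)$ with negligible mean.*

*Proof.* For a fixed projector $\Pi$ of rank $n/12$, we have $\mathbb E\|\Pi\Pi_0\|^2=n/36$. The norm $\|\Pi\Pi_0\|$ is $1$-Lipschitz in the rotation defining $\Pi_0$. By (F3), $\|\Pi\Pi_0\|^2<n/72$ has probability at most $e^{-cn^2}$.

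Now let $\Pi$ project onto the top $n/12$ right singular vectors of $\hat G$. By (F4), the same event, call it $\mathcal B$, has negligible probability at most $CI_0/n^2$.

Since $G\Pi_0=0$, outside $\mathcal B$ we have $\|D_1\|\ge\|\hat G\Pi_0\|\ge\sqrt{n/72}\,s_{n/12}(\hat G)$. Put $y=\sqrt n\,s_{n/6}(Y)$. Since $Y=GO$, Weyl's inequality gives
$$y\le\sqrt n\,s_{n/12}(\hat G)+\sqrt n\,s_{n/12}(D_1)\le(\sqrt{72}+\sqrt{12})\|D_1\|\le12\|D_1\|.$$

If $y<1/L$, the claim follows from $\|B-N\|\le3$. Otherwise, outside $\mathcal B$, we have $\|D_1\|\ge\nu$ and $\beta\le17\|D_1\|$. The definition of $N$ then gives
$$\|B-N\|\le2\|\hat B\|+\frac{|\langle B,D_1\rangle|}{\|D_1\|},\qquad\langle B,D_1\rangle=\mu\langle X,B\rangle-\langle B,\hat G\rangle.$$
Take $z=2\|\hat B\|+17L|\langle B,\hat G\rangle|+3\cdot\mathbf 1_{\mathcal B}$, and apply the hypothesis and Lemma 3(a,c). ∎

### 7.3 Proof of Theorem 1

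**Step 1: fixing a scale.** Put $\alpha_j=\|\mathcal P_jX_j\|^2/\|X_j\|^2$. By Lemmas 1 and 2, except with probability $C/L$, inequality (2) always holds, $\sum\alpha_j\le2\vartheta$, and every $\alpha_j\le1/32$. Every point available at refresh $j$ then has error at least $\|X_j\|/\sqrt2$. It suffices to exclude $\|X_t\|\le2\epsilon$ for $t\le K$.

On this event, $\|X_{j+1}\|^2\ge e^{-32\alpha_j}\|X_j\|^2$. A run with $\|X_t\|\le2\epsilon$ thus has $\max_{j\le t}\|X_j\|\le e^{32\vartheta}$. This maximum lies in $(R/2,R]$ for one of $O(\vartheta)$ powers of two $R\ge1$.

Fix such an $R$. Divide the weights by $R$ and the loss by $R^2$, so that $\|W^*\|=a:=1/R$. Lower all noise levels to $\nu=2^{-b}/(12LR^2)$. The optimizer can add the missing noise itself, and this $\nu$ meets the assumptions of Section 7.2. We show that with probability at least $1-C/L$ there is no $t\le K$ with
$$\|X_t\|\le2\epsilon a,\qquad\tfrac12<\max_{j\le t}\|X_j\|\le1.\tag{5}$$
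A union bound over $R$ then finishes the proof, since $C\vartheta/L\le\epsilon$.

**Step 2: the test matrix.** Write $\mathbb E_j$ for expectation given everything before the frames of refresh $j$. Starting from $B_0=X_0=-W^*$, define
$$S_j^\circ=S_j\mathbf 1\{j<\tau,\ \|S_j\|\le L\sqrt\rho\},\qquad m_j=\mathbb E_jS_j^\circ,$$
$$\Delta_j=(S_j^\circ-m_j)\Pi_\mu,\qquad B_{j+1}=B_j+\Delta_j.$$
Here $\tau$ is the first $j$ with $\|X_j\|>1$ or $\|B_j\|>H$. Lemma 1(a) gives $\|m_j\|\le L\rho$.

For fixed $\|\Theta\|\le1$, the martingale difference $\langle\Delta_j,\Theta\rangle$ has conditional $L^p$ norm at most $CpL\rho$. Its conditional moment generating function at $s$ is therefore at most $e^{Cs^2L^2\rho^2}$ for $|s|\le c/(L\rho)$. Also $\mathbb Ee^{s\langle W^*,\Theta\rangle}\le e^{Cs^2/d}$. In this range,
$$\mathbb Ee^{s|\langle B_j,\Theta\rangle|}\le2e^{Cs^2L^2\vartheta\rho}.$$
The product $I_0\rho$ is negligible, so we may apply (F4) with $s=c\sqrt{I_0/\rho}/L$. Every random $\Theta$ in the unit ball with at most $I_0$ nats of information about the past then satisfies
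$$\mathbb E|\langle B_j,\Theta\rangle|\le CL\vartheta\sqrt{I_0\rho},$$
which is negligible.

We can now apply Section 7.2 to $X_j$, $B_j/H$ and $S_j^\circ$. The extra state bit records whether $j<\tau$, and after $\tau$ we replace the error and test matrix by zero. Multiplying back by $H$ gives $N_j$ and $z_j$, determined before the frames, such that $\|N_j\|\le2H$ and, for $j<\tau$,
$$\|B_j-N_j\|\le\frac{17(\mu|p_j|+H/L)}{\beta_j}+z_j,\qquad p_j:=\langle X_j,B_j\rangle.\tag{6}$$
Both $\mathbb Ez_j$ and $\rho^{-1}\mathbb E|\mathbb E_j\langle S_j^\circ,N_j\rangle|$ are negligible, uniformly in $j$.

**Step 3: likely events.** Put $u_j=\|\mathcal P_j(B_j-N_j)\|/\|B_j-N_j\|$. Except with probability $C/L$, the following hold.

1. The conclusions of Lemma 2 hold at every refresh, and $\sum\Upsilon_j\le2\vartheta$.
2. Lemma 1(b) holds for the normalizations of $X_j$, $B_j$ and $B_j-N_j$.
3. All partial sums of $\langle B_j,\Delta_j\rangle$, $\langle X_j,\Delta_j\rangle$, $\langle S_j^\circ,N_j\rangle$ and $z_ju_j\|S_j^\circ\|$ are at most $1/L$ in absolute value.

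The bound on $\sum\Upsilon_j$ follows as in Lemma 1(b). In item 3, the first three sums have martingale parts of variance at most $CKH^2L^2\rho^2$, so Doob's inequality applies. Only the third has a drift, and its total absolute drift has negligible mean by Step 2. The fourth sum has mean at most $L\rho\sum_j\mathbb Ez_j$, which is negligible.

Assume these events and (5). All remaining sums run over $j<t$.

**Step 4: the size of the moves.** Summing (2) gives $\sum\|S_j\|^2\le C\vartheta$. Put $\mathcal E=\sum\|S_j^\circ\|^2$. Expanding the square gives, for every $j\le t$,
$$\|B_j\|^2\le a^2+2\mathcal E+3/L.\tag{7}$$
This is below $H^2$, so $\tau>t$.

At most $C\vartheta/(L^2\rho)$ moves have $S_j\ne S_j^\circ$. Let $\Theta_j$ be $X_j$ or $B_j/H$. Hölder's inequality and item 2 give
$$\sum_{S_j\ne S_j^\circ}\|S_j\|\|\mathcal P_j\Theta_j\|\le(C\vartheta)^{1/2}\Big(\frac{C\vartheta}{L^2\rho}\Big)^{1/4}(L\vartheta\rho)^{1/4}\le C\vartheta L^{-1/4}.\tag{8}$$

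By (5), the squared error falls by at least $3/16$ from its maximum. Thus
$$\tfrac3{16}\le2\sum\|S_j\|\|\mathcal P_jX_j\|\le2\sqrt{2\vartheta\mathcal E}+C\vartheta L^{-1/4},$$
and so $\mathcal E\ge c/H$.

Since $Y_0=0$ and $\|Y_t\|\le1$, we have $\Phi_t-\Phi_0\le\log(1+3L^2)\le C\vartheta$. Also $\|S_j^\circ\|^2/\beta_j^2\le L^4\rho\le1/n$. Summing (3) therefore gives $\sum\|S_j^\circ\|^2/\beta_j^2\le C\vartheta$. By Cauchy–Schwarz, the numbers $w_j=17u_j\|S_j^\circ\|/\beta_j$ satisfy
$$w_j\le\tfrac12,\qquad\sum w_j\le C\vartheta,\tag{9}$$
where $C$ does not depend on $c_0$.

**Step 5: the correlation survives.** By the definitions,
$$p_{j+1}-p_j=\langle S_j,B_j\rangle+\langle X_j,\Delta_j\rangle+\|S_j^\circ\Pi_\mu\|^2-\langle S_j,m_j\Pi_\mu\rangle.$$
Split the first term as
$$\langle S_j-S_j^\circ,B_j\rangle+\langle S_j^\circ,N_j\rangle+\langle S_j^\circ,B_j-N_j\rangle.$$
By (6), the last piece is at most $w_j(\mu|p_j|+H/L)+z_ju_j\|S_j^\circ\|$ in absolute value. Moreover, $\sum\|S_j\|\|m_j\|\le CL\vartheta\sqrt\rho$ is negligible. Using item 3, (8) and (9), we can therefore write
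$$p_{j+1}=(1+\gamma_j)p_j+\|S_j^\circ\Pi_\mu\|^2+e_j,\qquad|\gamma_j|\le\mu w_j,$$
where all partial sums of $e_j$ have absolute value at most $CH^2L^{-1/4}=CH^{-3}$.

For small $c_0$, (9) gives $\sum|\gamma_j|\le\frac14\log(1/\epsilon)$. The products $\prod_{i=j}^{t-1}(1+\gamma_i)$ then lie in $[\epsilon^{1/2},\epsilon^{-1/2}]$, and their total variation in $j$ is at most $1/\epsilon$. Solve the recursion from $p_0=a^2$ and sum the errors by parts:
$$p_t\ge\sqrt\epsilon\,(a^2+\mathcal E/8)-CH^{-2}\ge\frac{\sqrt\epsilon}{16}(a^2+\mathcal E).$$
The second inequality uses $\sqrt\epsilon\,\mathcal E\ge cH^{-3/2}$ and that $H$ is large.

By (7), $\|B_t\|^2\le3(a^2+\mathcal E)$. Hence
$$\|X_t\|\ge\frac{p_t}{\|B_t\|}\ge\frac{\sqrt\epsilon\,a}{28}>2\epsilon a$$
for $\epsilon\le c_0$. This contradicts (5). ∎

### 7.4 Proof of Theorem 2

**a)** Move by $S=-(\mathcal PG+e)$, where $e$ is the observation noise projected onto the move space. Smoothness gives $f(W+S)\le f(W)-\frac12\|\mathcal PG\|^2+\frac12\|e\|^2$. The identity $\mathbb E\|\mathcal PG\|^2=\rho\|G\|^2$ holds for all $r\le n$, and $\|G\|^2\ge2\mu f(W)$. Therefore
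$$\mathbb Ef(W_K)\le(1-\mu\rho)^Kf(0)+\kappa d\nu^2/2.$$
Take $K=\lceil3\kappa\rho^{-1}\log(1/\epsilon)\rceil$ and apply Markov's inequality.

**b)** Consider Nesterov's iteration from $x_0=y_0=0$:
$$x_{i+1}=y_i-\nabla f(y_i),\qquad y_{i+1}=x_{i+1}+\theta(x_{i+1}-x_i),\qquad\theta=\frac{1-\sqrt\mu}{1+\sqrt\mu}.$$
On the range of the Hessian, [21, Theorem 2.2.3] gives $f(x_i)\le2(1-\sqrt\mu)^if(0)$. Thus the iterates have norm $O(1)$, and $m=O(\sqrt\kappa\log(1/\epsilon))$ iterations reach $\epsilon^2f(0)/4$.

The optimizer stores these iterates, a gradient estimate $\hat G$, and a copy of $W$ obtained by adding up its own moves. To travel to a target $y$, it repeatedly moves by $\mathcal P(y-W)$. To learn the gradient, it stays in place and repeats $\hat G\leftarrow\hat G+\mathcal P(G-\hat G)$. Each procedure contracts its expected squared error by $1-\rho$ per refresh. So $O(\rho^{-1}\log H)$ refreshes produce $\nabla f(y_i)$ within $H^{-10}$, except with probability $H^{-10}$.

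Both procedures are nonexpansive, so errors from noise and rounding at most add up. The assumed $b$ and $O(\log(nH))$ bits per stored entry preserve this accuracy.

Along a Hessian eigenvalue $\lambda\in[0,1]$, the outer iteration has characteristic polynomial $z^2-(1-\lambda)(1+\theta)z+(1-\lambda)\theta$. Its roots lie in the closed unit disk, so an error grows by a factor of at most $i+1$ in $i$ iterations. The simulated iterates thus stay within $Cm^2H^{-10}\le CH^{-8}$ of the exact ones. This is less than $\frac14\epsilon\sqrt{f(0)}$. Since $\sqrt f$ is $1$-Lipschitz, a final trip to the last iterate gives the claim. ∎
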